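# Nearly Tight Time Bounds for Anytime-Feasible Descent in Distributed Resource Allocation Subject to Uncertain Delays

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Delay-tolerant allocation protocols aim to keep the sum of the allocations fixed and the total cost non-increasing at every step. We ask how quickly a protocol that keeps both promises, for all delays up to $\bar\tau$, can halve the residual cost in the run where no packet is late. The network is fixed, connected, undirected and known to its $n$ agents. Clocks are synchronous, and memory, computation and message size are unlimited. Let $Q$ be the condition number of the costs, $D$ the diameter, and $\chi_R$ the best Laplacian eigenvalue ratio achievable with weights that span at most $R$ hops. For arbitrary bounded delays, the optimal time is

$$\min\Big\{D(\bar\tau+1),\ \min_{R\ge1}R\big(\bar\tau+1+\sqrt{Q\chi_R}\big)\Big\},$$

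up to a factor $O(\log^3n)$ on every network and up to a constant on volume-doubling networks. For symmetric delays with $\bar\tau+1\ge\sqrt{Q\chi_1}$, it is $\Theta(\sqrt{Q\chi_1})$ on every non-complete network of bounded degree. In that setting, the accelerated rate is a lower bound even with scalar states and no oracle restriction. The upper bounds rest on a property of Nesterov's method: its links can be stopped at different iterations without raising the cost above its initial value.

**INDEX TERMS** Anytime feasibility, lower bounds, momentum methods, sum-preserving resource allocation, time delays.

## I. INTRODUCTION

In economic dispatch and CPU scheduling, an allocation algorithm may be interrupted at any moment, and its current iterate is then put to use. Two guarantees make this acceptable: the allocations always add up to the demand, and the total cost never goes up. Doostmohammadian et al. [1] pursue both under heterogeneous time-varying delays bounded by $\bar\tau$. Their double time-scale scheme waits $\bar\tau+1$ steps before every update. Their single time-scale scheme assumes equal delays in the two directions of a link and uses packets as they arrive, with a step size divided by $\bar\tau+1$. Both schemes therefore pay for the largest possible delay even when every packet is on time. This paper determines how much of that price is unavoidable for any protocol.

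### A. RELATED LITERATURE

Laplacian-gradient methods provide feasibility and descent in the absence of delays [2], [3], [4]. Sufficient conditions for their convergence under delays are given in [1], [5], [6]. For linear links, [1, Eq. (26)] bounds the time that the double time-scale scheme needs to halve the residual by $O((\bar\tau+1)Q(\lambda_n/\lambda_2)^2)$. Here $\lambda_2,\lambda_n$ are the extreme nonzero Laplacian eigenvalues. The usual gradient step size improves this to $O((\bar\tau+1)Q\lambda_n/\lambda_2)$. Accelerated feasible methods without delays appear in [7], [8]. The recent work [9] combines momentum with symmetric delays and obtains the accelerated rate in the delay-free quadratic case. These accelerated methods are not designed to give descent at every step.

Communication lower bounds of order $\sqrt{Q\lambda_n/\lambda_2}$ are known for consensus optimization [10] and for coupled constraints [11]. They use high-dimensional local variables and restrict the operations of the algorithm. The lower bound in [12] restricts each agent's memory to one real number. Without delays, some such restriction is necessary, since the agents can exchange their entire cost functions in $D$ steps. Our lower bounds need no restriction of this kind, because they follow from the two guarantees.

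The closest arguments come from distributed computing. Simultaneous action requires common knowledge [13], and chains of indistinguishable runs limit the success probability of randomized coordinated attack [14]. Lemma 10(a) adapts the classical coordinated-attack argument, and our stopping levels are similar to those of [14]. Paying a worst-case timeout only once is familiar from [15]. We also use a network synchronizer [16], low-diameter decompositions [17], Maz'ya's truncation method [18], Nesterov's method [19], and its standard energy inequality (see, e.g., [20]).

### B. MAIN CONTRIBUTIONS

We consider protocols on a fixed, known, undirected network that guarantee feasibility and descent for every admissible delay pattern. We measure their time to halve the residual in the delay-free run.

(i) For arbitrary bounded delays, we determine the optimal time up to $O(\log^3n)$ on every connected network, for all $Q$ and $\bar\tau$.

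(ii) On non-complete volume-doubling networks, we determine it up to a constant, for both arbitrary and symmetric delays. There, reaching the exact optimizer takes the same order of time. On a cycle, the topology simulated in [1], the answer for symmetric delays is $\Theta(n\min\{\bar\tau+1,\sqrt Q\})$.

(iii) For symmetric delays with a large bound $\bar\tau$, we show that the accelerated time $\sqrt{Q\chi_1}$ is optimal on every non-complete network of bounded degree.

(iv) The lower bounds use only scalar quadratic costs, and they extend to randomized protocols.

To our knowledge, these are the first lower bounds for this problem that grow with the condition number and hold for protocols with unlimited messages and computation.

### C. PAPER ORGANIZATION

Section II gives the model and preliminary lemmas. Section III constructs the protocols, and Section IV proves the lower bounds. Section V evaluates the bounds on example networks, and Section VI concludes.

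## II. PROBLEM STATEMENT

*General Notation:* The network $\mathcal G$ has node set $\mathcal V$ of size $n\ge2$, hop distance $d$, diameter $D$ and maximum degree $\Delta$. We write $\mathcal B(i,s)=\{j:d(i,j)\le s\}$ and $(a)_+=\max\{a,0\}$. Diameters of subsets are measured with $d$. The norm $\|\cdot\|$ is Euclidean, and $\mathbf 1$ is the all-ones vector.

As in [1], the agents solve

$$\min_{\mathbf x}\ F(\mathbf x)=\sum_{i=1}^nf_i(x_i),\qquad\text{s.t. }\sum_{i=1}^nx_i=b.\tag{1}$$

**Assumption 1:** Each $f_i:\mathbb R\to\mathbb R$ satisfies $0<2v\le f_i''\le2u$. The initial state satisfies $\mathbf 1^\top\mathbf x(0)=b$.

The condition number is $Q=u/v$. The unique optimizer $\mathbf x^*$ satisfies $\nabla F(\mathbf x^*)=\psi^*\mathbf 1$ for some scalar $\psi^*$. The residual is $\overline F(\mathbf x)=F(\mathbf x)-F(\mathbf x^*)$. The *input* of agent $i$ is $(f_i,x_i(0))$.

**Assumption 2:** The graph $\mathcal G$ is fixed, connected and undirected, and clocks are synchronous. At each step $k\ge0$, every agent sends a time-stamped packet to each neighbor. The packet from $j$ to $i$ is available from time $k+1+\tau_{ij}(k)$, where $\tau_{ij}(k)\in\{0,\dots,\bar\tau\}$ is not known in advance. We distinguish two models:

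- *Arbitrary delays:* there is no further condition (cf. [1, Assumption 4]).
- *Symmetric delays:* $\tau_{ij}(k)=\tau_{ji}(k)$ for all links and steps (cf. [1, Assumption 5]).

Put $\theta=\bar\tau+1$. A packet with delay $0$ is *prompt*. In the *delay-free run*, all packets are prompt.

The *view* of an agent at time $k$ consists of its identity, its input, the time, and the packets received so far with their arrival times. A *protocol* determines $x_i(k)$ from this view and may depend on $\mathcal G,u,v,b,\bar\tau$. We let each packet carry the sender's whole view, from which any other message could be computed.

**Definition 1:** A protocol is *safe* in a delay model if, for all inputs, all delay patterns of that model and all $k$,

$$\mathbf 1^\top\mathbf x(k)=b,\qquad F(\mathbf x(k+1))\le F(\mathbf x(k)).\tag{2}$$

For $0\le\varepsilon<1$, consider the least $T$ for which some safe protocol achieves $\overline F(\mathbf x(T))\le\varepsilon\overline F(\mathbf x(0))$ in the delay-free run, for all inputs. We denote it by $T_{\rm a}(\varepsilon)$ for arbitrary delays and by $T_{\rm s}(\varepsilon)$ for symmetric delays.

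Clearly $1\le T_{\rm s}\le T_{\rm a}$. A lower bound on these times also bounds the worst-case time over delay patterns.

### A. PRELIMINARY DEFINITIONS AND LEMMAS

**Definition 2:** For an integer $R\ge1$, a *Laplacian of range $R$* is a graph Laplacian $L$ whose symmetric weights $W_{ij}\ge0$ vanish when $d(i,j)>R$. Let $\chi_R\ge1$ be the minimum of $\lambda_n(L)/\lambda_2(L)$ over all such $L$ with $\lambda_2(L)>0$. Define

$$\Gamma_{\rm a}=\min\Big\{D\theta,\ \min_{R\ge1}R\big(\theta+\sqrt{Q\chi_R}\big)\Big\},\qquad\Gamma_{\rm s}=\min\big\{\Gamma_{\rm a},\sqrt{Q\chi_1}\big\}.\tag{3}$$

Finding $\chi_R$ is a weight-design problem of the type studied in [21]. The minimum is attained, since the Laplacians of range $R$ with $\lambda_n=1$ form a compact set.

We call $\mathcal G$ *$\gamma$-doubling* (volume-doubling) if $|\mathcal B(i,2s)|\le\gamma|\mathcal B(i,s)|$ for all $i$ and all real $s>0$. Taking $s=1/2$ shows that $\Delta<\gamma$.

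**Lemma 1:** In either delay model, $T(2^{-8})\le8T(1/2)$.

*Proof:* Restart a halving protocol from the current state every $T(1/2)$ steps, ignoring packets from earlier epochs. Each epoch is an admissible run of that protocol. ■

**Lemma 2:** For every $R$, we have $D\le R(1+\chi_R\ln n)$. If $\mathcal G$ is $\gamma$-doubling, then $D\le2\gamma R\sqrt{\chi_R}$.

*Proof:* Take an optimal $L$ with $\lambda_n=1$. For $k=\lfloor\chi_R\ln n\rfloor+1$, the matrix $(I-L)^k-\frac1n\mathbf 1\mathbf 1^\top$ has norm less than $1/n$. All entries of $(I-L)^k$ are therefore positive. Its $(i,j)$ entry vanishes when $d(i,j)>kR$, so $D\le kR$.

For the second claim, take $o,o'$ at distance $D$ and put $\xi_i=d(o,i)$. Then $\xi^\top L\xi\le R^2\operatorname{tr}(L)/2\le R^2n/2$. The balls $\mathcal B(o,D/4)$ and $\mathcal B(o',D/4)$ each contain at least $n/\gamma^2$ nodes, and $\xi$ differs by at least $D/2$ between them. The squared distance from $\xi$ to $\operatorname{span}\{\mathbf 1\}$ is thus at least $nD^2/(8\gamma^2)$. Hence $1/\chi_R\le4\gamma^2R^2/D^2$. ■

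**Lemma 3 (cf. [17]):** There are integers $\nu,K=O(\log n)$ with the following property. For every $s\ge1$, the nodes can be partitioned into cells of diameter at most $Ks$, colored with $\nu$ colors, so that distinct cells of one color are at distance more than $s$. If $\mathcal G$ is $\gamma$-doubling, one can take $K=2$ and $\nu\le\gamma^4$.

*Proof:* To construct one color, let $Y$ be the set of uncolored nodes. Pick $o\in Y$ and the least $j\ge0$ with

$$|\mathcal B(o,(j+1)s)\cap Y|\le2|\mathcal B(o,js)\cap Y|.$$

Then $j\le\log_2n$. Make $\mathcal B(o,js)\cap Y$ a cell, delete $\mathcal B(o,(j+1)s)$ from $Y$, and repeat until $Y$ is empty. This colors at least half of the uncolored nodes, so $\lfloor\log_2n\rfloor+1$ colors suffice.

In the doubling case, take a maximal set of centers at mutual distance more than $s$, and assign each node to a nearest center. Cells within distance $s$ of each other have centers within distance $3s$. Fix a center $o$. For centers $o'\in\mathcal B(o,3s)$, the balls $\mathcal B(o',s/2)$ are disjoint subsets of $\mathcal B(o,4s)$. Each contains at least a fraction $\gamma^{-4}$ of that ball, because $\mathcal B(o,4s)\subseteq\mathcal B(o',8s)$. There are thus at most $\gamma^4$ such centers, including $o$, and greedy coloring finishes the proof. ■

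## III. PROPOSED PLAN-AND-COMMIT SOLUTION

The agents compute tentative transfers while their allocations stay unchanged, and they apply the transfers at a time fixed in advance. Because of delays, different links may have reached different iterations by then. We need every such mixture of iterations to be acceptable.

Fix $R$ and an optimal Laplacian $L$ of range $R$, scaled so that $\lambda_n=1$ and $\lambda_2=1/\chi_R$. A *virtual link* is a pair $e=\{i,j\}$ with $1\le d(i,j)\le R$. Write $L=HH^\top$, where column $e$ of $H$ has the entries $\sqrt{W_{ij}}$ and $-\sqrt{W_{ij}}$ at the two ends of $e$. For every vector $\mathbf z$ of transfers, the state $\mathbf x(0)+H\mathbf z$ is feasible. Put

$$\Phi(\mathbf z)=F(\mathbf x(0)+H\mathbf z).$$

**Definition 3:** A *plan* of length $N$ is an input-dependent sequence $\mathbf z^0=\mathbf 0,\mathbf z^1,\dots,\mathbf z^N$ in which $z_e^{k+1}$ depends only on the inputs within distance $kR$ of the ends of $e$.

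A *cut* assigns a level $\ell_e\in\{0,\dots,N\}$ to each virtual link, with $|\ell_e-\ell_{e'}|\le1$ whenever $e,e'$ share an agent. Write $\mathbf z^\ell=(z_e^{\ell_e})_e$. The plan is *robust* if $\Phi(\mathbf z^\ell)\le\Phi(\mathbf 0)$ for all inputs and all cuts.

Our plan is Nesterov's method applied to $\Phi$. With $\mathbf p^{-1}=\mathbf 0$, it reads

$$\mathbf p^k=\mu\mathbf p^{k-1}-\frac1{2u}\nabla\Phi(\mathbf z^k+\mu\mathbf p^{k-1}),\qquad\mathbf z^{k+1}=\mathbf z^k+\mathbf p^k,\tag{4}$$

where $\mu=(\sqrt{Q\chi_R}-1)/(\sqrt{Q\chi_R}+1)$. Component $e$ of $\nabla\Phi$ involves only the inputs at the ends of $e$ and the transfers on the virtual links that meet $e$. By induction, (4) is a plan.

### A. PROOF OF FEASIBILITY AND DESCENT

**Lemma 4 (Commitment):** A robust plan of length $N$ gives a safe protocol for arbitrary delays whose delay-free run reaches $\mathbf x(0)+H\mathbf z^N$ at time $R(N+\theta)$. For symmetric delays and $R=1$, time $N$ suffices.

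*Proof:* We construct a cut such that, by the stated time, both ends of each virtual link $e$ know $z_e^{\ell_e}$. All agents switch to $\mathbf x(0)+H\mathbf z^\ell$ at that time and do not move otherwise. This satisfies (2). It remains to construct the cut, with $\ell\equiv N$ in the delay-free run.

*Arbitrary delays.* Every agent starts at level $0$. On reaching level $k<N$, it sends a level-$k$ message with the inputs it knows to all agents within distance $R$, relayed along shortest paths. It advances to level $k+1$ when it holds the level-$k$ messages of all those agents. An agent at level $k$ knows the inputs within distance $kR$, and hence $z_e^0,\dots,z_e^k$ on its virtual links.

At time $RN$, each agent freezes its level $\ell_i$ and reports it to the agents within distance $R$. This takes at most $R\theta$ steps. On each virtual link $e=\{i,j\}$ we have $|\ell_i-\ell_j|\le1$. Therefore $\ell_e=\min\{\ell_i,\ell_j\}$ lies in $\{\ell_i-1,\ell_i\}$, and these values form a cut. Without delays, every agent reaches level $k$ by time $kR$.

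*Symmetric delays.* All agents are *live* at step $0$. A link *succeeds* at step $k$ if both ends are live and its step-$k$ packets are prompt. An agent is live at step $k+1$ if all its links succeeded at step $k$. Packets state whether their sender is live. By symmetry, both ends know at time $k+1$ whether the link succeeded.

An agent that is live at step $k$ knows the inputs within distance $k$. After a success at step $k$, both ends can therefore compute $z_e^{k+1}$. Let $\ell_e$ count the successes in steps $0,\dots,N-1$. If $e$ succeeds at step $k\ge1$, then $e$ and all links meeting it succeeded at step $k-1$. Hence $\ell$ is a cut. Without delays, all links always succeed. ■

**Lemma 5 (Momentum Is Robust):** The plan (4) is robust for every length. For $N_1=\lceil3\sqrt{Q\chi_R}\rceil$, the state $\mathbf x'=\mathbf x(0)+H\mathbf z^{N_1}$ satisfies $\overline F(\mathbf x')\le\overline F(\mathbf x(0))/4$.

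*Proof:* Fix a cut $\ell$ and stop each link at its level by putting $\hat z_e^k=z_e^{\min\{k,\ell_e\}}$. Let $\hat{\mathbf p}^k=\hat{\mathbf z}^{k+1}-\hat{\mathbf z}^k$ and $\hat{\mathbf p}^{-1}=\mathbf 0$, and define

$$\mathbf y^k=\hat{\mathbf z}^k+\mu\hat{\mathbf p}^{k-1},\qquad\mathbf g^k=\nabla\Phi(\mathbf y^k).$$

If $k<\ell_e$, every link $e'$ meeting $e$ has $\ell_{e'}\ge k$. On those links, $\mathbf y^k$ agrees with the point used in (4), so $g_e^k=2u(\mu\hat p_e^{k-1}-\hat p_e^k)$. If $k\ge\ell_e$, then $\hat p_e^k=0$. The two cases together give

$$(\mathbf g^k)^\top\hat{\mathbf p}^k=2u(\mu\hat{\mathbf p}^{k-1}-\hat{\mathbf p}^k)^\top\hat{\mathbf p}^k.\tag{5}$$

Since $\|H\|=1$, the convex function $\Phi$ has a $2u$-Lipschitz gradient. Bound $\Phi(\hat{\mathbf z}^{k+1})$ from above by smoothness at $\mathbf y^k$, and $\Phi(\hat{\mathbf z}^k)$ from below by convexity at $\mathbf y^k$. With (5), this yields

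$$\begin{aligned}\Phi(\hat{\mathbf z}^{k+1})-\Phi(\hat{\mathbf z}^k)&\le(\mathbf g^k)^\top\hat{\mathbf p}^k+u\|\hat{\mathbf p}^k-\mu\hat{\mathbf p}^{k-1}\|^2\\&=u\mu^2\|\hat{\mathbf p}^{k-1}\|^2-u\|\hat{\mathbf p}^k\|^2.\end{aligned}$$

Summing over $k$ and using $0\le\mu<1$ proves $\Phi(\mathbf z^\ell)\le\Phi(\mathbf 0)$.

The iterates (4) stay in the range of $H^\top$. On that space, $\Phi$ is $(2v/\chi_R)$-strongly convex with minimum $F(\mathbf x^*)$, so its condition number is at most $Q\chi_R$. The convergence theorem for the constant-momentum scheme [19, Section 2.2] gives

$$\Phi(\mathbf z^k)-F(\mathbf x^*)\le2\big(1-(Q\chi_R)^{-1/2}\big)^k\,\overline F(\mathbf x(0)).$$

Since $2e^{-3}<1/4$, the second claim follows. ■

### B. EXACT OPTIMALITY AND CONVERGENCE TIME

**Lemma 6:** There is a robust plan of length $N=2N_1+\lceil D/R\rceil+1$ with $\mathbf x(0)+H\mathbf z^N=\mathbf x^*$.

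*Proof:* Let $\mathbf w$ be the minimum-norm solution of $H\mathbf w=\mathbf x^*-\mathbf x'$. Then

$$\|\mathbf w\|^2\le\chi_R\|\mathbf x^*-\mathbf x'\|^2\le\chi_R\overline F(\mathbf x')/v.$$

Follow (4) for $N_1$ iterations, and keep $\mathbf z$ unchanged for $N_2=\lceil D/R\rceil+1$ iterations. Then add $\mathbf w/N_1$ in each of $N_1$ further iterations. This is a plan, because the last stage is allowed to depend on all inputs.

Any two levels of a cut differ by at most $N_2$. If all levels are at most $N_1+N_2$, apply Lemma 5 to the cut $\min\{\ell_e,N_1\}$. Otherwise all levels exceed $N_1$, and $z_e^{\ell_e}=z_e^{N_1}+s_ew_e$. Here $s_e\in[0,1]$, and these numbers differ by at most $1/N_1$ on links that meet.

Put $s_i=\min_{e\ni i}s_e$. The state at the cut is $\tilde{\mathbf x}+\zeta$, where

$$\tilde x_i=x_i'+s_i(x_i^*-x_i'),\qquad\zeta_i=\sum_{e\ni i}H_{ie}(s_e-s_i)w_e.$$

Since $\sum_eH_{ie}^2=L_{ii}\le1$, Cauchy–Schwarz gives $\|\zeta\|^2\le2\|\mathbf w\|^2/N_1^2$. Define

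$$\Psi(\mathbf x)=\sum_i\big[f_i(x_i)-f_i(x_i^*)-\psi^*(x_i-x_i^*)\big].$$

This function equals $\overline F$ on feasible states. Its $i$th term is convex with minimum $0$ at $x_i^*$, so $\Psi\ge0$ and $\Psi(\tilde{\mathbf x})\le\Psi(\mathbf x')$. By smoothness, $\Psi(\tilde{\mathbf x}+\zeta)+\Psi(\tilde{\mathbf x}-\zeta)\le2\Psi(\tilde{\mathbf x})+2u\|\zeta\|^2$. Therefore

$$\overline F(\tilde{\mathbf x}+\zeta)\le\Big(2+\frac{4Q\chi_R}{N_1^2}\Big)\overline F(\mathbf x')\le3\overline F(\mathbf x')\le\overline F(\mathbf x(0)).\qquad■$$

**Theorem 1 (Upper Bounds):** Under Assumptions 1 and 2,

$$T_{\rm a}(1/2)\le4\Gamma_{\rm a},\qquad T_{\rm s}(1/2)\le4\Gamma_{\rm s},$$
$$T_{\rm a}(0)\le9\Gamma_{\rm a}+D,\qquad T_{\rm s}(0)\le9\Gamma_{\rm s}+D.$$

*Proof:* In every run, all agents know all inputs at time $D\theta$ and can then switch to $\mathbf x^*$. This accounts for the term $D\theta$ in (3). For the other terms, apply Lemma 4 to the plans of Lemmas 5 and 6, using $N_1\le4\sqrt{Q\chi_R}$ and $T_{\rm s}\le T_{\rm a}$. ■

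**Remark 1:** The plan (4) does not require the agents to exchange cost functions. In each iteration, agent $i$ only has to announce one value of $f_i'$.

Repeated epochs can also be made to converge under every delay pattern. After each block of epochs lasting at least $\theta$ steps, insert one update $\mathbf x\leftarrow\mathbf x-\frac1{2u}L\nabla F(\mathbf x)$ of the double time-scale scheme [1], with $R=1$. This update takes $\theta$ steps and always multiplies the residual by at most $1-1/(Q\chi_1)$. The insertions at most double the running time.

## IV. LOWER BOUNDS IN THE PRESENCE OF TIME-DELAYS

Throughout this section, fix a safe protocol whose delay-free run reaches accuracy $\varepsilon=2^{-8}$ at time $T$ for all inputs.

We join a run in which nothing moves to the delay-free run by a chain of local changes. Feasibility forces each change to redistribute resource locally, and descent limits how much it can redistribute. The chain must therefore be long.

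### A. HARD COSTS AND CHAINS OF RUNS

Start from $x_i(0)=b/n$, and shift coordinates so that $\mathbf x(0)=\mathbf 0$ and $b=0$. Choose disjoint sets $V_+,V_-$ of equal size $m\ge1$. Call their members *soft* and all other agents *stiff*. For $U\subseteq\mathcal V$, define the costs

$$f_i(x)=\begin{cases}ux^2,&i\text{ stiff},\\v(x\mp1)^2,&i\in V_\pm\cap U,\\vx^2,&i\in V_\pm\setminus U.\end{cases}\tag{6}$$

Since $F(\mathbf 0)\le2mv$, descent implies that every run with these costs satisfies

$$\sum_{i\text{ stiff}}x_i(T)^2\le2m/Q.\tag{7}$$

For $U=\emptyset$, descent forces $\mathbf x(T)=\mathbf 0$. For $U=\mathcal V$, the optimizer $\mathbf x^*$ equals $\pm1$ on $V_\pm$ and $0$ elsewhere. We call the delay-free run with $U=\mathcal V$ the *target run*. It satisfies

$$\|\mathbf x(T)-\mathbf x^*\|^2\le2^{-8}\cdot2m.\tag{8}$$

**Definition 4:** Let $\mathcal C_1,\dots,\mathcal C_\nu$ be families of nonempty node sets, called *clusters*, of diameter at most $r$. The clusters within each family are disjoint. Let $P_q$ be the orthogonal projection onto the vectors that sum to zero on each cluster of $\mathcal C_q$ and vanish outside these clusters.

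A *$J$-chain* is a sequence of admissible runs with costs (6). It begins with a run in which $\mathbf x(T)=\mathbf 0$ and ends with the target run. It has $J$ moves of each color $q\in\{1,\dots,\nu\}$, and a move of color $q$ changes $\mathbf x(T)$ by a vector in the range of $P_q$.

**Lemma 7 (Chains Are Long):** Fix families as in Definition 4 with $\chi_r\ge288\nu$. If a $J$-chain exists for every choice of $V_+,V_-$, then

$$J\ge\frac{\sqrt{Q\chi_r}}{96\nu}.$$

*Proof:* We first construct a test vector that varies little within clusters. We then place the soft agents where it does not vary, so that (7) controls every move.

*Step 1: a slowly varying vector.* The matrix $\sum_qP_q$ is a Laplacian of range $r$, since each cluster $C$ contributes a complete graph with weights $1/|C|$. Its largest eigenvalue is at most $\nu$, so its second smallest is at most $\lambda:=\nu/\chi_r\le1/288$. Its quadratic form is

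$$\mathcal E(h)=\sum_q\sum_{C\in\mathcal C_q}\sum_{i\in C}(h_i-\bar h_C)^2,$$

where $\bar h_C$ is the mean of $h$ on $C$.

Take a nonzero $\xi\perp\mathbf 1$ with $\mathcal E(\xi)\le\lambda\|\xi\|^2$. Subtracting a median leaves $\mathcal E$ unchanged and does not decrease the norm. The positive and negative parts of the result have total energy at most $\mathcal E(\xi)$. One of them is therefore a nonzero vector $a\ge0$, supported on at most $n/2$ nodes, with $\mathcal E(a)\le\lambda\|a\|^2$.

*Step 2: truncation.* For $j\in\mathbb Z$, put

$$h_i^j=\min\{1,(2^{-j}a_i-1)_+\},\qquad n_j=|\{i:a_i>2^j\}|.$$

We have $a=\sum_j2^jh^j$, and every $h^j$ is a nondecreasing function of $a$. Hence $\sum_j4^j\mathcal E(h^j)\le\mathcal E(a)$. Also, $\sum_{j:2^j<a_i}4^j\ge a_i^2/3$, so $\|a\|^2\le3\sum_j4^jn_j$. It follows that

$$\sum_j4^j\big(n_j+\mathcal E(h^j)/\lambda\big)\le4\sum_j4^jn_j=16\sum_j4^jn_{j+1}.$$

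Thus, for some $j$ with $M:=n_{j+1}\ge1$, the vector $h=h^j$ satisfies

$$|\operatorname{supp}h|\le16M,\qquad\mathcal E(h)\le16\lambda M.$$

It equals $1$ on at least $M$ nodes and $0$ on at least $n/2\ge M$ nodes.

*Step 3: the soft agents.* Call $i$ *bad* if $|h_i-\bar h_C|>1/3$ for some cluster $C\ni i$. There are at most $9\mathcal E(h)\le M/2$ bad nodes. With $m=\lceil M/2\rceil$, choose sets $V_+\subseteq\{h=1\}$ and $V_-\subseteq\{h=0\}$ of size $m$ that contain no bad node.

Let $\sigma(s)=\min\{1,(3s-1)_+\}$, and put $\phi_i=\sigma(h_i)$ and $\alpha_C=\sigma(\bar h_C)$. Then $\phi=1$ on $V_+$, $\phi=0$ on $V_-$, and $\|\phi\|^2\le32m$. Moreover, $\phi_i=\alpha_C$ for every soft agent $i$ of a cluster $C$. Since $\sigma$ is $3$-Lipschitz, the numbers $E_q=\sum_{C\in\mathcal C_q}\sum_{i\in C}(\phi_i-\alpha_C)^2$ satisfy

$$\sum_qE_q\le9\mathcal E(h)\le288\lambda m.$$

*Step 4: summing along the chain.* Let $\delta$ be the change of $\mathbf x(T)$ in a move of color $q$. It is supported on the clusters of $\mathcal C_q$ and sums to zero on each of them, so

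$$\phi^\top\delta=\sum_{C\in\mathcal C_q}\sum_{i\in C}(\phi_i-\alpha_C)\delta_i.$$

Only stiff agents contribute. Applying (7) to the two runs gives $\phi^\top\delta\le2\sqrt{2mE_q/Q}$. In the target run, therefore,

$$\phi^\top\mathbf x(T)\le2J\sqrt{2m/Q}\,\sqrt{288\nu\lambda m}=\frac{48J\nu m}{\sqrt{Q\chi_r}}.$$

On the other hand, $\phi^\top\mathbf x^*=m$, and (8) gives $\phi^\top\mathbf x(T)\ge m-\sqrt{32m\cdot2m/256}=m/2$. Comparing the two bounds proves the lemma. ■

### B. HORIZONS LONGER THAN THE DELAY BOUND

When $T\ge\theta$, a link cannot be silenced for the whole run, and news of a delay could spread quickly over prompt links. We prevent this by slowing the network down along a front that the news cannot overtake.

A *front* is a function $t:\mathcal V\to\mathbb Z_{\ge0}$ with $|t_i-t_j|\le1$ on every link. It defines the symmetric delay pattern

$$\tau_{ij}(k)=\begin{cases}0,&k<\min\{t_i,t_j\},\\\bar\tau,&\text{otherwise}.\end{cases}\tag{9}$$

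**Lemma 8 (Locality):** Let $\rho=\lfloor T/\theta\rfloor+1$. For fixed inputs, $x_i(T)$ depends on the front only through its restriction to $\mathcal B(i,\rho)$. For the front $t\equiv0$, it depends only on the inputs in $\mathcal B(i,\rho)$.

*Proof:* We claim that, for $k<t_i$, the view of $i$ at time $k$ is the same as in the delay-free run. This is clear for $k=0$. A packet sent to $i$ by a neighbor $j$ at a step $k'<k$ has $k'\le t_i-2<\min\{t_i,t_j\}$. It is therefore prompt and, by induction, has its delay-free content. This proves the claim.

Consequently, all packets in the first case of (9) have contents that do not depend on the front. Every other packet takes $\theta$ steps. For fixed inputs, the view of $i$ at any time $k$ is thus determined by $t$ on $\mathcal B(i,1)$ and by the neighbors' views at times at most $k-\theta$. By induction, it is determined by $t$ on $\mathcal B(i,\lfloor k/\theta\rfloor+1)$.

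If $t\equiv0$, every hop takes $\theta$ steps, which gives the second statement. ■

**Lemma 9:** In either delay model, $T\ge\theta$ implies $T\ge\Gamma_{\rm a}/\Lambda$, where $\Lambda=O(\log^3n)$ with an absolute implied constant. If $\mathcal G$ is $\gamma$-doubling, $\Lambda$ can be taken to depend only on $\gamma$.

*Proof:* Apply Lemma 3 with $s=4\rho$. Enlarge each cell $X$ to the cluster $X^+=\{i:d(i,X)\le2\rho\}$. Clusters of one color are disjoint, and their diameters are at most $r=4\rho(K+1)$.

Fix any $V_+,V_-$. The chain consists of *sweeps*. In each sweep, a set $Z$ grows from $\emptyset$ to $\mathcal V$ in $\nu$ moves, where move $q$ adds all cells of color $q$.

- The first sweep uses the front $t\equiv0$ and the costs (6) with $U=Z$.
- For $l=0,\dots,\lceil T/\rho\rceil-1$, a further sweep uses $U=\mathcal V$ and the front $t_i=l\rho+(\rho-d(i,Z))_+$, with $d(i,\emptyset)=\infty$.

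Each sweep ends with the run that begins the next. The first run has $\mathbf x(T)=\mathbf 0$. The last has $t_i\ge T$ for all $i$, so it agrees with the target run up to time $T$.

By Lemma 8, within each sweep $x_i(T)$ depends only on $Z\cap\mathcal B(i,2\rho)$. This ball meets a cell $X$ exactly when $i\in X^+$, so it meets at most one cell of each color. A move of color $q$ therefore changes nothing outside the clusters of that color. On such a cluster $X^+$, it has the same effect as adding $X$ alone. Adding $X$ alone changes nothing outside $X^+$, so by feasibility its effect sums to zero on $X^+$.

We have built a $J$-chain with $J=1+\lceil T/\rho\rceil$. Since $T\ge\theta$, we have $\rho\le\rho\theta\le2T$, and hence $J\le5T/\rho$. Thus

$$r\theta\le8(K+1)T,\qquad rJ\le20(K+1)T.\tag{10}$$

If $\chi_r\ge288\nu$, Lemma 7 and (10) give

$$\Gamma_{\rm a}\le r\theta+r\sqrt{Q\chi_r}\le(8+1920\nu)(K+1)T.$$

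If $\chi_r<288\nu$, we use instead

$$\Gamma_{\rm a}\le D\theta\le8(K+1)(D/r)T.$$

In this case, Lemma 2 bounds $D/r$ by $1+288\nu\ln n$ in general, and by $2\gamma\sqrt{288\nu}$ on a $\gamma$-doubling network. The bounds on $\nu$ and $K$ in Lemma 3 complete the proof. ■

### C. HORIZONS WITHIN THE DELAY BOUND

**Lemma 10:**

(a) For arbitrary delays, $T\ge\theta$.

(b) For symmetric delays on a non-complete network, $T<\theta$ implies $T\ge\sqrt{Q\chi_1}/(192\Delta^{3/2})$.

*Proof:* Suppose $T<\theta$. A packet with delay $\bar\tau$, which we call *late*, does not arrive by time $T$. If all packets are late, $x_i(T)$ depends only on the input of $i$. Adding one agent to $U$ in (6) can then change only that agent's state, so by feasibility it changes nothing. Hence $\mathbf x(T)=\mathbf 0$ in the all-late run with $U=\mathcal V$.

Starting from that run, make the packets prompt in the order of their sending steps $k=0,\dots,T-1$. While step $k$ is being treated, all packets of subsequent steps are still late. The contents of packets sent up to step $k$ do not depend on the delays of step $k$. So, during this stage, $x_i(T)$ depends only on which step-$k$ packets addressed to $i$ are prompt.

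(a) Switch one packet at a time. Only its receiver can change state, so by feasibility no state changes. The target run then has $\mathbf x(T)=\mathbf 0$, contradicting (8).

(b) Partition the links into $\nu\le2\Delta$ matchings. For each $k$, switch one matching at a time, in both directions. At the ends of a link of the matching, the effect is that of switching this link alone, and by feasibility it sums to zero. Unmatched agents are unaffected. This gives a $T$-chain whose clusters are the links, with $r=1$.

If $\chi_1\ge288\nu$, Lemma 7 yields $T\ge\sqrt{Q\chi_1}/(192\Delta)$.

Otherwise $\chi_1<576\Delta$. Take non-adjacent agents $i,j$, and let $V_+=\{i\}$ and $V_-=\{j\}$. At most $\Delta T$ moves affect $i$. Each changes $x_i(T)$ by the negative of the change at a stiff neighbor, which by (7) is at most $2\sqrt{2/Q}$ in absolute value. By (8), the target run has $x_i(T)\ge1/2$. Thus

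$$T\ge\frac{\sqrt Q}{6\Delta}\ge\frac{\sqrt{Q\chi_1}}{144\Delta^{3/2}}.\qquad■$$

**Theorem 2 (Lower Bounds):** Let Assumptions 1 and 2 hold, let $0\le\varepsilon\le1/2$, and let $\Lambda$ be as in Lemma 9. Then

$$T_{\rm a}(\varepsilon)\ge\frac{\Gamma_{\rm a}}{8\Lambda}.$$

If $\mathcal G$ is not complete, then also

$$T_{\rm s}(\varepsilon)\ge\frac18\min\Big\{\max\{\theta,\Gamma_{\rm a}/\Lambda\},\ \frac{\sqrt{Q\chi_1}}{192\Delta^{3/2}}\Big\}.$$

*Proof:* Lemmas 9 and 10 give these bounds for accuracy $2^{-8}$, without the factor $1/8$. By Lemma 1, $T(\varepsilon)\ge T(1/2)\ge T(2^{-8})/8$ in either model. ■

**Corollary 1 (Optimal Time):** Under Assumptions 1 and 2:

(a) On every network, $\Gamma_{\rm a}/O(\log^3n)\le T_{\rm a}(1/2)\le4\Gamma_{\rm a}$.

(b) On a $\gamma$-doubling network, $T_{\rm a}(\varepsilon)=\Theta(\Gamma_{\rm a})$ for all $0\le\varepsilon\le1/2$. If the network is not complete, also $T_{\rm s}(\varepsilon)=\Theta(\Gamma_{\rm s})$. The constants depend only on $\gamma$.

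(c) On a non-complete network with $\theta\ge\sqrt{Q\chi_1}$, we have $T_{\rm s}(1/2)=\Theta(\sqrt{Q\chi_1})$. The constants depend only on $\Delta$.

*Proof:* Combine Theorems 1 and 2. For (b), use $\Delta<\gamma$ and the bound $D\le2\gamma\Gamma_{\rm s}\le2\gamma\Gamma_{\rm a}$, which follows from Lemma 2. ■

### D. DISCUSSIONS

**Remark 2:**

i) *Weaker guarantees.* The lower bounds, including the restart in Lemma 1, use descent only in the form $F(\mathbf x(k))\le F(\mathbf x(0))$. They also apply to quantized or clipped links, whose outputs can be computed from full views.

ii) *Randomization.* Suppose that feasibility, descent and the accuracy requirement hold only in expectation, for each fixed input and delay pattern. The expectation of $x_i(k)$ over all random seeds is a function of the view of $i$. By Jensen's inequality, these expectations form a feasible deterministic protocol that satisfies item i) with the same accuracy. Theorem 2 therefore still applies.

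iii) *Both delays and descent matter.* If $\bar\tau=0$, then $D$ steps suffice for every $Q$. If descent is dropped, use $R=1$ and a plan that waits $D$ iterations and then jumps to $\mathbf x^*$. The construction in Lemma 4 remains anytime feasible. It takes $D+1$ steps for symmetric delays and $D+1+\theta$ steps for arbitrary delays, again for every $Q$.

iv) *Faster protocols overshoot.* Replace descent by $\overline F(\mathbf x(k))\le A\,\overline F(\mathbf x(0))$ with $A\ge1$. The right side of (7) is then multiplied by $A$. Suppose a feasible protocol reaches accuracy $2^{-8}$ at a time $T<\theta$, under symmetric delays on a non-complete network. The proof of Lemma 10(b) gives $A\ge Q\chi_1/(192^2\Delta^3T^2)$.

## V. EXAMPLES

### A. PATHS, CYCLES AND GRIDS

Consider a path, a cycle, or a grid of fixed dimension with equal sides, and assume $D\ge2$. These networks are doubling, and unit weights give $\chi_1=O(D^2)$. Lemma 2 gives $R\sqrt{\chi_R}=\Omega(D)$ for every $R$. By Corollary 1(b), for all $0\le\varepsilon\le1/2$,

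$$T_{\rm s}(\varepsilon)=\Theta\big(D\min\{\theta,\sqrt Q\}\big),\qquad T_{\rm a}(\varepsilon)=\Theta\big(\theta+D\min\{\theta,\sqrt Q\}\big).$$

For $\theta\le\sqrt Q$, no safe protocol gains more than a constant factor over allowing for the largest delay at every hop. For larger $\theta$, the momentum plan is optimal up to a constant. Table 1 compares the bounds on a cycle.

**TABLE 1. Time to halve the residual on an $n$-cycle in the delay-free run**

| Protocol | Time |
|---|---|
| Double time-scale scheme, bound from [1, Eq. (26)] | $O(\theta Qn^4)$ |
| Same scheme, step size of Remark 1 | $O(\theta Qn^2)$ |
| Best safe protocol, arbitrary delays | $\Theta(\theta+n\min\{\theta,\sqrt Q\})$ |
| Best safe protocol, symmetric delays | $\Theta(n\min\{\theta,\sqrt Q\})$ |

### B. A BOTTLENECK: INTERMEDIATE RANGES ARE NEEDED

Join two copies of the grid $\{1,\dots,m\}^3$, $m\ge2$, by one link between corners. This network is doubling with an absolute constant, and $D=\Theta(m)$.

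For any Laplacian of range $R$, only $O(R^3)$ agents have weights that cross between the grids. Each has weighted degree at most $\lambda_n$. Testing with the vector equal to $\pm1$ on the two grids gives $\chi_R=\Omega((m/R)^3)$.

Conversely, take an integer $1\le s\le m$, and divide each grid into a cubic array of boxes with side lengths in $[s,2s)$. Regard the two boxes at the joining link as adjacent. Give weight $s^{-3}$ to all pairs of agents in the same box or in adjacent boxes. The resulting Laplacian has range at most $12s$ and $\lambda_n=O(1)$. Writing $\bar\xi_X$ for the mean of $\xi$ on a box $X$, we have

$$\xi^\top L\xi\ge\sum_X\sum_{i\in X}(\xi_i-\bar\xi_X)^2+s^3\sum_{X\sim X'}(\bar\xi_X-\bar\xi_{X'})^2.$$

Effective resistances in three-dimensional cubic grids are bounded by an absolute constant [22]. The squared difference of any two box means is therefore at most a constant times the last sum. For $\xi\perp\mathbf 1$, this gives $\|\xi\|^2=O((m/s)^3)\,\xi^\top L\xi$. Hence $\chi_{12s}=O((m/s)^3)$.

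For $\sqrt Q\le\theta\le\sqrt Q\,m^{3/2}$, the minimum in (3) is thus attained, up to a constant, at a range $R$ of order $m(Q/\theta^2)^{1/3}$. Corollary 1(b) gives

$$T_{\rm a}(\varepsilon),\ T_{\rm s}(\varepsilon)=\Theta\big(m(Q\theta)^{1/3}\big),\qquad0\le\varepsilon\le1/2.$$

In this regime, the optimal time grows as the cube root of the delay bound, although no packet is delayed in the measured run.

## VI. CONCLUSION

Feasibility and descent under uncertain delays limit the speed of every allocation protocol, even with unlimited messages and computation. For arbitrary bounded delays on a fixed undirected network, the halving time in the delay-free run is given by (3) up to $O(\log^3n)$. On non-complete volume-doubling networks, (3) is tight up to a constant in both delay models. The optimal protocols either collect all inputs or run a momentum method on tentative transfers and commit at a fixed time.

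We have not determined whether the logarithmic gap on general networks can be reduced, or how the optimal time for symmetric delays depends on large degrees. Matching protocols for the switching, directed and quantized settings of [1] also remain open.
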